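\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\INC}{\texttt{INC}}
\newcommand{\DEC}{\texttt{DEC}}
\newcommand{\STOP}{\texttt{STOP}}
\newcommand{\epc}{\vec{e}_{\mathit{pc}}}

\title{A Short Proof of Undecidability for \\ Neural-Network Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Undecidability for Neural-Network Control Systems}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In a neural-network control system, a feedforward ReLU network repeatedly reads the state of a plant and chooses its next control input.
Schilling and Zimmermann showed that reachability in such systems is undecidable for a trivial plant and integral weights, either with three state variables and six hidden layers, or with many state variables and one hidden layer.
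We replace both constructions by a single formula, which has three state variables and one hidden layer at the same time.
We also give a direct proof of their semi-decidability result for plants described by B\"uchi automata.
\end{abstract}

\section{Introduction}

A \emph{neural-network control system} (NNCS) is a feedback loop between a physical process, called the \emph{plant}, and a \emph{deep neural network} (DNN) that steers it.
Before such a system is deployed, one wants to know whether it can ever move from an initial state to a bad state.
This is the reachability problem for NNCS.

Schilling and Zimmermann~\cite{SZ24} showed that no algorithm solves this problem, even if the plant merely adopts the control input as its next state.
They simulate a two-counter machine using a gadget that recognizes the current program line, three kinds of instruction gadgets, and a layer that merges their results.
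This yields a DNN with integral weights, three inputs and outputs, and six hidden layers.
A second construction runs these layers side by side and synchronizes them with a modulo-$7$ counter.
It leaves one hidden layer, but its dimension grows with the machine.

In Section~\ref{sec:undecidable}, we obtain both results from one observation.
A counter machine branches on conditions of the form ``the current line~$p$ is $\ell$ and the counter~$c$ is zero''.
If the lines are numbered $0,\dots,k-1$, then
\begin{equation}\label{eq:key}
    p = \ell \ \text{ and } \ c = 0
    \qquad\Longleftrightarrow\qquad
    p + kc = \ell .
\end{equation}
The whole condition is thus one linear equation over the integers, which three neurons in a single layer can test.
One step of the machine is a weighted sum of such tests.
Hence we can write the network down in one line, and it has dimension three and one hidden layer from the start.
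The only result we import for this proof is Minsky's theorem on two-counter machines.

The second result of~\cite{SZ24} is that reachability is semi-decidable if the plant is given by an automaton over infinite words.
For completeness, Section~\ref{sec:semi} gives a self-contained proof of this as well.
The two sections are independent.

\subsection{Related work}

The closest work is~\cite{SZ24}.
From there we take the trivial plant, the use of machine configurations as states, and the plan of summing one contribution per program line.
Earlier, Siegelmann and Sontag~\cite{SS91} simulated Turing machines by recurrent networks with saturated linear activations, and Hy\"otyniemi~\cite{Hyo96} simulated counter programs by recurrent ReLU networks.
The latter construction is also short, but it spends a state variable on each program line and so does not give dimension three.

Koiran, Cosnard, and Garzon~\cite{KCG94} simulated Turing machines by piecewise-linear maps in two dimensions.
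Continuous piecewise-linear maps can be turned into ReLU networks by general representation theorems~\cite{ABMM18}, and Brunck et al.~\cite{BHRSY26} recently showed that two hidden layers always suffice.
This route needs both a tape encoding and a representation theorem, and it guarantees neither integral weights nor a single hidden layer.
Bournez, Cohen, and Wurm~\cite{BCW26} proved undecidability for iterated networks of width four on the unit cube.
Their networks have rational weights and a depth that grows with the machine, so their result is incomparable to the one considered here.

Our ingredients are elementary and individually familiar.
The hat function built from three ReLUs is folklore, and a deeper variant recognizes the program line in~\cite{SZ24}.
It is also common to switch off a ReLU with a large coefficient (e.g.,~\cite{AHB26}) and to pack a control state and stored data into one number (e.g.,~\cite{BCW26}).
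Our contribution is to use~\eqref{eq:key} to put the entire simulation into one hidden layer.
We are not aware of an earlier proof that achieves dimension three, one hidden layer, and integral weights together.

Automata for linear constraints over the reals are due to Boigelot, Rassart, and Wolper~\cite{BRW98}; see also~\cite{BJW01}.
S\"alzer et al.~\cite{SABL22} translated DNNs into B\"uchi automata, and the semi-decision procedure of~\cite{SZ24} composes these automata.
Section~\ref{sec:semi} instead uses the well-known description of a DNN by linear constraints~\cite{SABL22,Bol26}.
We claim no new technique there.

\section{Preliminaries}

We work in the model of~\cite{SZ24}.
Let $\rho(z) = \max\{z,0\}$ be the rectified linear unit (ReLU), applied to vectors componentwise, and let $\langle\cdot,\cdot\rangle$ be the scalar product.

\begin{definition}[Deep neural network]
A \emph{neuron} maps $\vec{x} \in \R^n$ either to $\langle \vec{w},\vec{x}\rangle + b$ (identity activation) or to $\rho(\langle \vec{w},\vec{x}\rangle + b)$ (ReLU activation), for fixed \emph{weights} $\vec{w} \in \Q^n$ and a fixed \emph{bias} $b \in \Q$.
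A \emph{layer} applies finitely many neurons to the same input and returns the vector of their values.
A \emph{DNN} is a finite sequence of layers of matching dimensions and computes their composition.
Its final layer is the \emph{output layer}, and the preceding ones are \emph{hidden}.
\end{definition}

\begin{definition}[Neural-network control system]
An \emph{NNCS} consists of a plant $P\colon \R^{d+m} \to \R^d$ and a DNN $N\colon \R^d \to \R^m$.
Its \emph{trajectory} from $\vec{x}_0 \in \R^d$ is the sequence $\vec{x}_0,\vec{x}_1,\dots$ given by
\[
    \vec{u}_t = N(\vec{x}_{t-1}), \qquad \vec{x}_t = P(\vec{x}_{t-1},\vec{u}_t) \qquad (t \ge 1).
\]
\end{definition}

The \emph{trivial plant} has $m = d$ and $P(\vec{x},\vec{u}) = \vec{u}$, so that $\vec{x}_t = N(\vec{x}_{t-1})$.
A \emph{half-space} is a set $\{\vec{x} \in \R^n \mid \langle \vec{a},\vec{x}\rangle \le b\}$ with rational $\vec{a}$ and $b$.
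An intersection of finitely many half-spaces is a \emph{polyhedron}.

\begin{problem}[NNCS reachability]
The input is an NNCS together with polyhedra $X_0 \subseteq \R^d$ (the initial set) and $\varphi \subseteq \R^d$ (the target set).
Decide whether some trajectory with $\vec{x}_0 \in X_0$ satisfies $\vec{x}_t \in \varphi$ for some $t \ge 0$.
\end{problem}

\section{Undecidability}\label{sec:undecidable}

We first recall the machines that our networks simulate.
A \emph{two-counter machine}~$\mach$ is a program with lines $0,\dots,k-1$.
Line $k-1$ is $\STOP$.
Every other line~$\ell$ holds one of the following instructions, where $i \in \{0,1\}$ and $\ell',\ell''$ are lines:
\begin{itemize}
    \item $\INC(i,\ell')$: add one to counter~$i$ and go to line~$\ell'$.
    \item $\DEC(i,\ell',\ell'')$: if counter~$i$ is positive, subtract one from it and go to line~$\ell'$; otherwise, go to line~$\ell''$.
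\end{itemize}
A \emph{configuration} is a triple $(p,c_0,c_1) \in \{0,\dots,k-1\} \times \nats \times \nats$, listing the current line and the two counter values.
The machine \emph{halts} if its run from $(0,0,0)$ arrives at line $k-1$.

\begin{proposition}[Minsky~\cite{Min61,Min67}]\label{prop:minsky}
No algorithm decides whether a given two-counter machine halts.
\end{proposition}

Let $i_\ell$ be the counter named in line $\ell < k-1$.
Executing this line adds one of two fixed integer vectors to the configuration: $\vec{a}_\ell$ if $c_{i_\ell} > 0$, and $\vec{b}_\ell$ if $c_{i_\ell} = 0$.
With $\epc = (1,0,0)$, $\vec{e}_0 = (0,1,0)$, and $\vec{e}_1 = (0,0,1)$, these vectors are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
    Line $\ell$ & $\vec{a}_\ell$ & $\vec{b}_\ell$ \\
    \midrule
    $\INC(i,\ell')$ & $(\ell'-\ell)\,\epc + \vec{e}_i$ & $(\ell'-\ell)\,\epc + \vec{e}_i$ \\
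    $\DEC(i,\ell',\ell'')$ & $(\ell'-\ell)\,\epc - \vec{e}_i$ & $(\ell''-\ell)\,\epc$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:undecidable}
No algorithm decides NNCS reachability, even under all of the following restrictions:
the plant is trivial;
the DNN has three inputs, one hidden layer of ReLU neurons, three output neurons with identity activation, and integral weights and biases;
the initial set is $\{(0,0,0)\}$;
and the target set is $\{v\} \times \R^2$ for some $v \in \nats$.
\end{theorem}

\begin{proof}
The function
\[
    \Delta(z) = \rho(z+1) - 2\rho(z) + \rho(z-1)
\]
tests an integer for zero: $\Delta(0) = 1$, while the three terms vanish for $z \le -1$ and cancel for $z \ge 1$.
Given a two-counter machine~$\mach$ with $k$ lines, define for $\vec{x} = (p,c_0,c_1) \in \R^3$
\begin{equation}\label{eq:net}
    N(\vec{x}) = \rho(\vec{x}) + \sum_{\ell=0}^{k-2}
    \Bigl( \Delta(\ell - p)\,\vec{a}_\ell + \Delta(\ell - p - k c_{i_\ell})\,(\vec{b}_\ell - \vec{a}_\ell) \Bigr).
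\end{equation}
Each coordinate of $N(\vec{x})$ is an integer linear combination of ReLUs of affine functions of $\vec{x}$ with integer coefficients.
Taking these ReLUs as the hidden layer gives a DNN of the required form, computable from~$\mach$.

Let $\vec{x}$ be a configuration with $p < k-1$.
Then $\rho(\vec{x}) = \vec{x}$.
Moreover, $\ell - p - kc_{i_\ell}$ is zero exactly if $\ell = p$ and $c_{i_\ell} = 0$, because $c_{i_\ell} \ge 1$ implies $p + kc_{i_\ell} \ge k > \ell$.
So all summands with $\ell \ne p$ vanish, and the summand with $\ell = p$ equals $\vec{a}_p$ if $c_{i_p} > 0$ and $\vec{b}_p$ if $c_{i_p} = 0$.
Thus $N(\vec{x})$ is the successor configuration of~$\vec{x}$.

With the trivial plant, the trajectory from $(0,0,0)$ therefore follows the run of~$\mach$ for as long as that run lasts.
It meets $\{k-1\} \times \R^2$ if and only if $\mach$ halts, and Proposition~\ref{prop:minsky} completes the proof.
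\qed
\end{proof}

Larger depths need no further construction.
The values of the hidden layer are nonnegative, so any number of ReLU layers that copy them can be inserted before the output layer.

\begin{corollary}\label{cor:depth}
For every fixed $h \ge 1$, Theorem~\ref{thm:undecidable} also holds with exactly $h$ hidden layers.
\end{corollary}

The case $h = 6$ gives Theorem~1 and Corollary~1 of~\cite{SZ24}.
The case $h = 1$ gives their Corollary~2, with the dimension now fixed to three.

\begin{remark}
We use instructions with explicit jump targets for a reason.
The machines as defined in~\cite{SZ24} jump only when a counter is zero and otherwise proceed to the next line.
Such a machine runs into $\STOP$ once both counters are at least~$k$.
Until then, the smaller counter fits into the finite control, so halting reduces to the decidable one-counter case; compare Dudenhefner~\cite{Dud22} on this sensitivity to the instruction set.
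Adding an unconditional jump repairs the definition, and the statements about NNCS in~\cite{SZ24} are unaffected.
Formula~\eqref{eq:net} covers the repaired instruction set too, since it only needs the vectors $\vec{a}_\ell$ and~$\vec{b}_\ell$.
\end{remark}

\section{Semi-decidability}\label{sec:semi}

We now turn to the positive result of~\cite{SZ24}.
The idea is to write all numbers that occur during $t$ iterations on parallel tracks of one infinite word.
The only automaton we then have to construct is one for a half-space.

\begin{definition}[B\"uchi automaton]
A \emph{nondeterministic B\"uchi automaton} (NBA) is a finite automaton that reads infinite words.
It accepts a word if some infinite run on that word starts in the initial state and visits accepting states infinitely often.
\end{definition}

We use two textbook facts~\cite{Tho90}: the languages of NBAs are effectively closed under union and intersection, and their emptiness is decidable.

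Vectors are encoded as in~\cite{SABL22,SZ24}.
A word over $\{+,-,0,1,.\}^n$ is \emph{well-formed} if it consists of a letter from $\{+,-\}^n$, a nonempty finite sequence of \emph{digit letters} from $\{0,1\}^n$, the \emph{point} $(.,\dots,.)$, and infinitely many further digit letters.
These words form the language of an NBA.
Reading each of the $n$ tracks as a signed binary expansion, a well-formed word encodes a vector in~$\R^n$.
Every vector has an encoding, as leading zeros are allowed.

\begin{definition}[$\omega$-regular sets and plants]
A set $S \subseteq \R^n$ is \emph{$\omega$-regular} if some NBA accepts exactly the well-formed words that encode elements of~$S$.
A plant is \emph{$\omega$-regular} if its graph is.
As inputs to an algorithm, such sets and plants are given by these NBAs.
\end{definition}

The next lemma adapts the construction of~\cite{BRW98} to this encoding.

\begin{lemma}\label{lem:halfspace}
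Every half-space $\{\vec{x} \in \R^n \mid \langle \vec{a},\vec{x}\rangle \le b\}$ is $\omega$-regular, and an NBA for it can be computed from $\vec{a}$ and~$b$.
\end{lemma}

\begin{proof}
Scale $\vec{a}$ and $b$ to be integral.
By closure under intersection, we only need to treat well-formed words.
The automaton remembers the first letter and negates $a_i$ for each track~$i$ with sign~$-$, so we may assume that all signs are~$+$.

Let $A = \sum_i |a_i|$ and $B = A + |b|$.
While reading an encoding of $\vec{x}$, maintain an integer~$s$, initially~$0$.
A digit letter~$\vec{y}$ changes $s$ to $2s + \langle \vec{a},\vec{y}\rangle$, and the point changes $s$ to $s - b$.
After the point and $j \ge 0$ further letters, the value is $s_j = 2^j(\langle \vec{a},\vec{x}^{(j)}\rangle - b)$, where $\vec{x}^{(j)}$ is the vector given by the digits read so far.
Since $\vec{x} - \vec{x}^{(j)} \in [0,2^{-j}]^n$, we have
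\begin{equation}\label{eq:error}
    \bigl|\, 2^j(\langle \vec{a},\vec{x}\rangle - b) - s_j \,\bigr| \le A .
\end{equation}

Suppose that $s > B$ at some moment.
If this happens after the point has been read, then some $s_j$ exceeds~$A$.
If it happens earlier, the remaining digits before the point only increase~$s$, so $s_0 > B - |b| = A$.
In both cases, \eqref{eq:error} gives $\langle \vec{a},\vec{x}\rangle > b$.
Symmetrically, $s < -B$ at some moment implies $\langle \vec{a},\vec{x}\rangle < b$.
If $|s| \le B$ forever, then letting $j \to \infty$ in~\eqref{eq:error} gives $\langle \vec{a},\vec{x}\rangle = b$.

Hence the automaton stores $s$ while $|s| \le B$, blocks if $s$ rises above~$B$, and enters a sink state if $s$ falls below~$-B$.
All its states are accepting.
\qed
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{SZ24}}]\label{thm:semi}
For $\omega$-regular plants, NNCS reachability is semi-decidable.
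This remains true if $X_0$ and $\varphi$ are arbitrary $\omega$-regular sets.
\end{theorem}

\begin{proof}
Polyhedra are effectively $\omega$-regular by Lemma~\ref{lem:halfspace}, so it suffices to prove the second claim.
Fix $t \ge 0$.
Introduce a real variable for every coordinate of $\vec{x}_0,\dots,\vec{x}_t$ and for every neuron in each of the $t$ evaluations of~$N$.
The variables of the output neurons form $\vec{u}_1,\dots,\vec{u}_t$.
The target is reachable at time~$t$ exactly if the following conditions have a common solution:
\begin{itemize}
    \item $\vec{x}_0 \in X_0$, $\vec{x}_t \in \varphi$, and $\vec{x}_j = P(\vec{x}_{j-1},\vec{u}_j)$ for $1 \le j \le t$;
    \item $y = z$ for every identity neuron, and $(z \ge 0 \wedge y = z) \vee (z \le 0 \wedge y = 0)$ for every ReLU neuron, where $y$ is the neuron's variable and $z$ is its affine expression in the variables of its inputs.
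\end{itemize}

Give each variable its own track.
Each condition in the first item is checked by a given NBA, and each linear inequality in the second item by an NBA from Lemma~\ref{lem:halfspace} (an equation counts as two inequalities).
Let each of these NBAs ignore the tracks it does not need.
Taking unions and intersections, and restricting to well-formed words, we obtain an NBA that accepts exactly the encodings of solutions.
We test it for emptiness for $t = 0,1,2,\dots$ and answer ``yes'' as soon as its language is nonempty.
\qed
\end{proof}

By Lemma~\ref{lem:halfspace}, the theorem applies whenever the graph of the plant is a finite union of polyhedra.
This includes the multi-mode linear maps of~\cite{SZ24}.

\section{Conclusion}

We have shown that the single formula~\eqref{eq:net} performs one step of a two-counter machine.
The reason is that a test of the program line and a zero test of a counter merge into one linear equation.
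As a consequence, NNCS reachability is undecidable for the trivial plant, a single initial state, integral weights, three dimensions, and one hidden layer, all at once.
For $\omega$-regular plants, semi-decidability follows by unrolling the loop into constraints that one automaton can check.
Our argument does not settle whether two dimensions suffice for undecidability under the same restrictions.

\begin{thebibliography}{99}

\bibitem{AHB26}
Abadie, V., Hutter, C., B\"olcskei, H.: Recurrent neural networks approximate continuous functions. arXiv:2606.20325 (2026)

\bibitem{ABMM18}
Arora, R., Basu, A., Mianjy, P., Mukherjee, A.: Understanding deep neural networks with rectified linear units. In: ICLR (2018)

\bibitem{BJW01}
Boigelot, B., Jodogne, S., Wolper, P.: On the use of weak automata for deciding linear arithmetic with integer and real variables. In: IJCAR. LNCS, vol.~2083, pp.~611--625. Springer (2001)

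\bibitem{BRW98}
Boigelot, B., Rassart, S., Wolper, P.: On the expressiveness of real and integer arithmetic automata. In: ICALP. LNCS, vol.~1443, pp.~152--163. Springer (1998)

\bibitem{Bol26}
Bollig, B.: Verification of neural networks (lecture notes). arXiv:2604.25733 (2026)

\bibitem{BCW26}
Bournez, O., Cohen, J., Wurm, A.: Iterated narrow networks: Turing completeness at width~4 on convex input spaces and the complexity of verification. arXiv:2611.02840 (2026)

\bibitem{BHRSY26}
Brunck, F., Hertrich, C., Ruess, K., Stade, J., Yehudayoff, A.: Two ReLU layers is all you need. arXiv:2610.28587 (2026)

\bibitem{Dud22}
Dudenhefner, A.: Certified decision procedures for two-counter machines. In: FSCD. LIPIcs, vol.~228 (2022)

\bibitem{Hyo96}
Hy\"otyniemi, H.: Turing machines are recurrent neural networks. In: STeP'96, pp.~13--24. Finnish Artificial Intelligence Society (1996)

\bibitem{KCG94}
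Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theor. Comput. Sci. \textbf{132}, 113--128 (1994)

\bibitem{Min61}
Minsky, M.L.: Recursive unsolvability of Post's problem of ``tag'' and other topics in theory of Turing machines. Ann. Math. \textbf{74}(3), 437--455 (1961)

\bibitem{Min67}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{SABL22}
S\"alzer, M., Alsmann, E., Bruse, F., Lange, M.: Verifying and interpreting neural networks using finite automata. arXiv:2211.01022 (2022)

\bibitem{SZ24}
Schilling, C., Zimmermann, M.: The reachability problem for neural-network control systems. arXiv:2407.04988 (2024)

\bibitem{SS91}
Siegelmann, H.T., Sontag, E.D.: Turing computability with neural nets. Appl. Math. Lett. \textbf{4}(6), 77--80 (1991)

\bibitem{Tho90}
Thomas, W.: Automata on infinite objects. In: Handbook of Theoretical Computer Science, vol.~B, pp.~133--191. Elsevier (1990)

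\end{thebibliography}

\end{document}
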